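\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Gr}{\textsc{Greedy}}
\newcommand{\Mi}{\textsc{Mirror}}

\title{Time Reversibility in Sensor Scheduling for Batch State Estimation: A Tight Factor $4/5$ for the Greedy Algorithm, and How to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tzoumas, Jadbabaie and Pappas showed that scheduling sensors greedily, in chronological order, attains half of the largest possible reduction in the $\log\det$ of the batch estimation error covariance. The greedy algorithm sees only the past, whereas the batch error depends on past and future alike. We ask what happens when the two are statistically indistinguishable, that is, when the system is time reversible, as are heat conduction and consensus on undirected graphs. For stationary reversible systems, arbitrary sensors and long horizons, we prove the following. 1)~When single measurements are weak, the worst-case factor of the greedy algorithm is exactly $4/5$. Without reversibility it is exactly $1/2$. 2)~The missing fifth can be recovered at the cost of a Kalman filter: a one-pass algorithm that treats the future as the mirror image of the past attains a factor tending to $1$. 3)~With one sensor per step, the greedy algorithm attains $20/29>1-1/e$ at every noise level and sampling period. For general discrete-time time-invariant systems, exceeding $1-1/e$ is NP-hard. Our guarantees are explicit at finite horizons and independent of the state dimension. Those for the greedy algorithm extend to nearly reversible systems.
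\end{abstract}

\section{Introduction}

A network that monitors a temperature field or a pollutant can usually read only a few of its sensors at a time. Three features are common in such tasks:
\begin{itemize}
\item the whole trajectory of the state is to be reconstructed;
\item the dynamics and the available sensors stay the same from one step to the next;
\item the horizon is long, so the schedule should cost little more to compute than the estimate.
\end{itemize}
Tzoumas, Jadbabaie and Pappas \cite{tjp} studied the resulting problem.

\paragraph*{Problem 1 (informal)} \emph{At each of $K$ measurement times, activate at most $r$ of $m$ sensors, so as to reduce as much as possible the $\log\det$ of the error covariance of $(x(t_1),\dots,x(t_K))$.}

Their algorithm, which we call \Gr, fixes the sensors greedily, one time step after another. It attains at least half of the optimal reduction. The proof uses only monotonicity and supermodularity, so it gives the same factor for all dynamics.

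\Gr\ values a measurement as if no later measurement would be taken. It therefore overvalues information that later measurements would have supplied anyway. In a time-reversible system, however, the future bears on the present state exactly as the past does. This suggests a question.

\paragraph*{Question 1} \emph{How much does chronological scheduling lose on a time-reversible system, and can the past be used in place of the future to recover the loss?}

\paragraph*{Literature review on scheduling for batch state estimation} The factor $1/2$ comes from submodular maximization over matroids \cite{fnw}. Williams, Fisher and Willsky \cite{wfw} proved it for sequential selection by mutual information, with instance-dependent refinements that are computed online. It was extended to nonlinear sensors in \cite{tajp}. The continuous greedy algorithm \cite{ccpv} attains $1-1/e$ by optimizing over the whole horizon at once. Better factors hold when the objective has small curvature \cite{cc}, but weak measurements do not make the curvature small, because their effects accumulate. See \cite{dgs} for a recent survey. To our knowledge, $1/2$ for \Gr\ and $1-1/e$ in polynomial time are the best uniform factors known, also for reversible systems.

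\paragraph*{Literature review on scheduling for Kalman filtering} Greedy selection has guarantees for a single step \cite{sbv} and, under conditions on the system, for the error at the final time \cite{js}. For the mean square error in continuous time, Le Ny, Feron and Dahleh \cite{lfd} showed that fast switching attains the value of a semidefinite relaxation. Measurement rates are also optimized offline in \cite{ch}. Index rules, which need no optimization, are known for independent scalar systems \cite{lfd,ds}. Here the states may be coupled, and a sensor may measure any linear function of them.

\paragraph*{Contributions} The following factors are limits for long horizons. Section~\ref{sec:main} gives the finite-horizon bounds.
\begin{enumerate}
\item Time invariance alone does not help. Exceeding $1-1/e$ is NP-hard for discrete-time time-invariant systems with $r=1$ (Theorem~\ref{th:hard}). The factor $1/2$ of \Gr\ is tight even with two weak scalar sensors (Theorem~\ref{th:limit}).
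\item On reversible systems, \Gr\ attains $4/5$ with weak measurements, and this is tight. At arbitrary noise levels it attains $20/29$ for $r=1$, and more than $1/2$ for every $r$ (Theorems~\ref{th:greedy} and~\ref{th:limit}).
\item On reversible systems, a new one-pass algorithm, \Mi, attains $1/(1+\delta)$, where $\delta$ is the signal-to-noise ratio of one step. For $r=1$ it exceeds $1-1/e$ for every $\delta$ (Theorem~\ref{th:mirror}).
\end{enumerate}

\paragraph*{Technical contributions} Our main tool bounds the value of \emph{every} schedule in terms of one test matrix (Lemma~\ref{lem:main}). We take the test matrix from the algorithm's own Kalman filter at time $t_k$, and then average over $k$. Linearized in the measurements, the bound is a Gaussian case of the Donsker--Varadhan variational bound \cite{dv}. A matrix potential function makes it logarithmic in the measurements, so that it also applies to strong ones.

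We borrow three further ideas. Our measure of irreversibility is a strong form of the sector condition for Markov processes \cite{klo}. \Mi\ is motivated by the two-filter smoothing formula \cite{wws}. Our tight example is an analogue of Pigou's example in selfish routing \cite{rt}.

Section~\ref{sec:form} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:future} lists what remains open. The proofs are in the appendices.\footnote{\emph{Notation:} $[m]=\{1,\dots,m\}$, $\preceq$ is the semidefinite order, and $\|\cdot\|_2$, $\|\cdot\|_F$ are the spectral and Frobenius norms. Logarithms are natural. For $Y\succ0$, $V\succeq0$ and a scalar function $\varphi$, $\tr\varphi(Y^{-1}V)$ is the sum of $\varphi$ over the eigenvalues of $Y^{-1}V$, which are nonnegative.}

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{tjp} with time-invariant data. A known input does not affect any covariance, so we omit it.

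\paragraph*{System Model} \emph{The state $x(t)\in\mathbb{R}^n$ obeys
\[
\dot x(t)=Ax(t)+w(t),\qquad t\ge0,
\]
where $w$ is white noise of intensity $W\succeq0$.}

\paragraph*{Measurement and Scheduling Model} \emph{The measurement times are $t_k=kh$, $k\in[K]$, and $T=Kh$. Sensor $i\in[m]$ returns $C_ix(t_k)+v_i(t_k)$, where $v_i(t_k)$ has covariance $R_i\succ0$. A schedule $\cS_{1:K}$ activates at $t_k$ a set $\cS_k\subseteq[m]$ with $|\cS_k|\le r$, where $1\le r\le m$.}

\begin{assumption}\label{ass}
$A$ is Hurwitz, and the solution $\Pi$ of $A\Pi+\Pi A^\top+W=0$ is positive definite. The initial state has covariance $\Pi$. The initial state, $w$ and all the $v_i(t_k)$ are mutually uncorrelated.
\end{assumption}

\paragraph*{Problem 1} \emph{Let $\Sigma(\cS_{1:K})$ be the error covariance of the minimum variance linear estimator of $(x(t_1),\dots,x(t_K))$. Over all schedules, maximize}
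\[
f(\cS_{1:K})=\log\det\Sigma(\emptyset)-\log\det\Sigma(\cS_{1:K}).
\]
We write $f^\star$ for the maximum. An algorithm \emph{attains the factor} $\gamma$ if its schedule has $f\ge\gamma f^\star$. The relative error used in \cite{tjp} equals $1-f/f^\star$.

\paragraph*{Notation} Set $U_i=C_i^\top R_i^{-1}C_i$ and $U(\cS)=\sum_{i\in\cS}U_i$. Let $P_k$ be the Kalman filter's error covariance just before the measurement at $t_k$. The signal-to-noise ratio of one step is
\[
\delta=\max_{|\cS|\le r}\lambda_{\max}(\Pi\,U(\cS)).
\]
By \emph{weak measurements} we mean small $\delta$. For example, sampling continuous-time sensors gives $R_i\propto1/h$, and so $\delta=O(h)$.

By Sylvester's determinant identity, $f$ is the $\log\det$ of the covariance of all measurements minus that of their noises. Factoring the former into innovations gives
\begin{equation}\label{eq:chain}
f(\cS_{1:K})=\sum_{k=1}^Kg_k,\qquad g_k=\log\det(I+P_kU(\cS_k)).
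\end{equation}
Hence \Gr\ \cite[Algorithms 1 and 2]{tjp} has the following description: for $k=1,\dots,K$, add to $\cS_k$, $r$ times in succession, a sensor that increases $g_k$ the most.

Neither $f$ nor $\delta$ depends on the state coordinates, so we may choose coordinates in which $\Pi=I$.

\begin{definition}\label{def}
In coordinates with $\Pi=I$, write $A=-L+\Omega$, with $L$ symmetric and $\Omega$ skew-symmetric. The system is \emph{reversible} if $\Omega=0$. If $L\succ0$, its \emph{irreversibility} and \emph{relaxation time} are
\[
\kappa=\|\Omega L^{-1}\|_2,\qquad \tau=1/\lambda_{\min}(L).
\]
Otherwise we set $\kappa=\infty$.
\end{definition}

Such coordinates are unique up to an orthogonal map, so $\kappa$ and $\tau$ are well defined. A reversible system has $L=-A\succ0$ and $\kappa=0$.

\begin{remark}[Reversible systems]
In arbitrary coordinates, reversibility reads $AW=WA^\top$. It covers every symmetric stable $A$ with isotropic noise, such as a discretized heat equation or leaky consensus on an undirected graph. It also covers independent scalar targets, and fields with $A=-aI$ and any spatial covariance. It places no condition on the sensors.
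\end{remark}

\section{Main Results}\label{sec:main}

We treat in turn the complexity of Problem~1 without reversibility, the two algorithms, and the limits of \Gr.

\subsection{Computational Complexity for Time-Invariant Systems}

The barrier $1-1/e$ is argued in \cite{tjp} from instances with one measurement time and many active sensors. It persists when each step is trivial and the horizon is much longer than the memory of the system. We state this for the discrete-time version of Problem~1, with $K$ given in unary.

\begin{theorem}\label{th:hard}
Fix $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm attains $1-1/e+\epsilon$ on all stable, stationary systems $x[k+1]=Ax[k]+w[k]$ with $r=1$. This holds even if $A^q=0$ and $K=2pq$, where $p$ is any sufficiently large fixed integer.
\end{theorem}

\subsection{Algorithms for Reversible Systems}

Let $f_G$ be the value of the schedule returned by \Gr, with ties broken arbitrarily.

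\begin{theorem}\label{th:greedy}
Suppose that $\kappa\le1$, and set
\[
\beta=\tfrac14\left(1+\kappa^2+\tau/T\right).
\]
\begin{enumerate}
\item For every $r$, $\ f^\star\le(1+\delta+\beta)f_G$.
\item For $r=1$ and every $\delta$, $\ f^\star\le(\frac65+\beta)f_G$.
\item For every $r$ and every $\delta$, $\ f^\star\le\frac1{31}(57+10\beta)f_G$.
\end{enumerate}
\end{theorem}

\begin{remark}[Approximation quality of \Gr]
For reversible systems and $T/\tau\to\infty$, the three factors tend to $4/(5+4\delta)$, $20/29>0.689$ and $62/119>0.52$. The horizon need not be long. Part~2 exceeds $1-1/e$ whenever $\kappa^2+\tau/T\le1/2$, so two relaxation times suffice for a reversible system. For any fixed $r$, the factor of Part~2 is attained in polynomial time by treating each $r$-subset as one sensor.
\end{remark}

We now correct the bias of \Gr. Suppose that the schedule before $t_k$ were repeated after $t_k$ in reverse order. In a reversible system, these imagined measurements would be exactly as informative about $x(t_k)$ as the real ones. By the two-filter formula \cite{wws}, the two sets together would give $x(t_k)$ the information matrix $2P_k^{-1}-\Pi^{-1}$. \Mi\ ranks the sensors against this matrix, using the function
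\begin{equation}\label{eq:phi}
\varphi(v)=\arsinh(2v)-\frac{2v}{1+\sqrt{1+4v^2}} .
\end{equation}
This function behaves like $v$ near $0$ and like $\log v$ at infinity.

\begin{algorithm}[h]
\caption{\Mi}
Set $P_1=\Pi$. For $k=1,\dots,K$:
\begin{enumerate}
\item Set $M_k=2P_k^{-1}-\Pi^{-1}$.
\item Let $\cS_k$ consist of $r$ sensors with the largest indices $\tr\varphi(M_k^{-1}U_i)$.
\item Set $P_{k+1}=\Pi+e^{Ah}\big[(P_k^{-1}+U(\cS_k))^{-1}-\Pi\big]e^{A^\top h}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:mirror}
Suppose that the system is reversible, and let $f_M$ be the value of the schedule returned by \Mi.
\begin{enumerate}
\item For every $r$, $\ f^\star\le\left(1+\delta+\frac{\tau}{2T}\right)f_M$.
\item For $r=1$ and every $\delta$, $\ f^\star\le\left(1.53+\frac{\tau}{2T}\right)f_M$.
\end{enumerate}
\end{theorem}

Note that $1/1.53>0.65>1-1/e$.

\begin{remark}[Time complexity of \Mi]
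Given $\Pi$, $e^{Ah}$ and the $U_i$, a step consists of one filter update, the evaluation of $m$ indices, and a selection of the $r$ largest. With scalar sensors, an index is $\varphi$ of a quadratic form, and the total cost is $O(K(n^3+mn^2))$. With vector sensors, an index needs one symmetric eigenvalue computation of size at most $n$. The choices do not depend on $K$, so one run satisfies Theorem~\ref{th:mirror} for all horizons at once.
\end{remark}

\subsection{Limits of Greedy Scheduling}

\begin{theorem}\label{th:limit}
For all integers $N\ge1$, $q\ge2$ and every $\epsilon>0$, there is an instance satisfying Assumption~\ref{ass}, with $n=N+1$, two scalar sensors, $r=1$ and $\delta\le\epsilon$, such that
\[
\liminf_{K\to\infty}\frac{f^\star}{f_G}\ge1+q^{-1/(2N)}-\frac1q-\epsilon .
\]
For $N=1$ the system is reversible.
\end{theorem}

For a class of systems, define the \emph{weak-measurement factor} of \Gr\ as
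\[
\lim_{\epsilon\downarrow0}\ \inf_{0<\delta\le\epsilon}\ \liminf_{K\to\infty}f_G/f^\star ,
\]
where the infimum is over all instances whose system is in the class.

\begin{corollary}
The weak-measurement factor of \Gr\ is exactly $4/5$ for reversible systems, and exactly $1/2$ for the class of all systems satisfying Assumption~\ref{ass}.
\end{corollary}
\begin{proof}
The lower bounds are Part~1 of Theorem~\ref{th:greedy} and the guarantee $f_G\ge f^\star/2$ of \cite[Theorem 2]{tjp}. For the first upper bound, apply Theorem~\ref{th:limit} with $N=1$ and $q=4$. For the second, apply it with $N=q\to\infty$.
\end{proof}

This answers Question~1 for weak measurements. Chronological greedy scheduling can lose half of the optimum in general, and one fifth under reversibility. \Mi\ recovers that fifth.

\section{Future Work}\label{sec:future}

We do not claim that the constants for arbitrary $\delta$, or the dependence on $\kappa$, are sharp. Our guarantees also become vacuous when $T\ll\tau$. Finally, for irreversible systems one could replace the mirrored filter by a second filter that runs on the time-reversed dynamics. We do not know whether this rule is asymptotically optimal.

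\appendices

\section{The Information Flow of a Schedule}\label{app:flow}

In Appendices~\ref{app:flow}--\ref{app:mirror} we take $\Pi=I$ and assume $L\succ0$. Then $W=2L$.

Fix a schedule, and let $P(t)$ be the filter's error covariance, taken right-continuous. Set
\[
J=P^{-1},\quad E=J-I,\quad M=I+2E,\quad Q=M^{-1}.
\]
A subscript $k$ denotes the value just before $t_k$. At $t_k$, the matrices $J$ and $E$ increase by $U(\cS_k)$, and $M$ increases by $2U(\cS_k)$.

Between measurements, $\dot P=AP+PA^\top+2L$, so $I-P$ evolves by congruence with $e^{At}$. Since $P(0)=I$, we have $P\preceq I$ at all times. Hence $E\succeq0$ and $Q\preceq P\preceq I$. Substitution gives, between measurements,
\begin{align}
\dot E&=AE+EA^\top-2ELE,\label{eq:E}\\
\dot M&=L-MLM+\Omega M-M\Omega,\label{eq:M}\\
\dot Q&=L-QLQ+\Omega Q-Q\Omega.\label{eq:Q}
\end{align}
For $Y=I+D$ with $D\succeq0$, define
\begin{equation}\label{eq:c}
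c(Y)=\tfrac12\tr\big(L(Y+Y^{-1}-2I)\big)=\tfrac12\tr(LDY^{-1}D).
\end{equation}
Since $DY^{-1}D\preceq D$ and $I\preceq\tau L$,
\begin{equation}\label{eq:cb}
c(Y)\le\tfrac12\tr(LD),\qquad \tr D\le\tau\tr(LD).
\end{equation}

\begin{lemma}\label{lem:flow}
Every schedule satisfies
\begin{equation}\label{eq:bal}
f=2\int_0^T\tr(LE)\,dt+\log\det J(T).
\end{equation}
If $\kappa\le1$, then
\begin{equation}\label{eq:samp}
2h\sum_k\tr(LE_k)\le f .
\end{equation}
If the system is reversible, then
\begin{equation}\label{eq:samp2}
h\sum_kc(M_k)+\frac12\sum_k\log\det\big(I+2Q_kU(\cS_k)\big)\le f .
\end{equation}
\end{lemma}

\begin{proof}
The function $\log\det J$ starts at $0$ and jumps by $g_k$ at $t_k$. Between jumps its derivative is $-\tr(J\dot P)=-2\tr(LE)$. With \eqref{eq:chain}, this gives \eqref{eq:bal}.

Let $\kappa\le1$. For every vector $u$,
\[
(Lu)^\top Au=-\|Lu\|_2^2+(Lu)^\top\Omega L^{-1}(Lu)\le0 .
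\]
Thus $LA+A^\top L\preceq0$. By \eqref{eq:E},
\[
\tfrac{d}{dt}\tr(LE)=\tr\big(E(LA+A^\top L)\big)-2\tr(LELE)\le0 .
\]
Hence $h\tr(LE_k)\le\int_{t_k-h}^{t_k}\tr(LE)\,dt$. Now \eqref{eq:samp} follows from \eqref{eq:bal} and $J(T)\succeq I$.

Let $\Omega=0$. At a given instant, use an orthonormal eigenbasis of $M$, with eigenvalues $\mu_i>0$. Then \eqref{eq:M} and \eqref{eq:Q} give
\[
\frac{d}{dt}c(M)=\frac12\sum_{i,j}L_{ij}^2\Big(2-\mu_i\mu_j-\frac1{\mu_i\mu_j}\Big)\le0 .
\]
So the first term of \eqref{eq:samp2} is at most $\int_0^Tc(M)\,dt$. The second term is half the sum of the jumps of $\log\det M$. Between jumps, $\log\det M$ has derivative $\tr(L(Q-M))$, so this term equals
\[
\tfrac12\int_0^T\tr(L(M-Q))\,dt+\tfrac12\log\det M(T).
\]
Finally, $c(M)+\frac12\tr(L(M-Q))=2\tr(LE)$ and $M=2J-I\preceq J^2$. Comparing with \eqref{eq:bal} proves \eqref{eq:samp2}.
\end{proof}

\section{An Upper Bound on Every Schedule}

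\subsection{Properties of $\varphi$}

For $v>0$,
\begin{equation}\label{eq:var}
\varphi(v)=\max_{z\in\mathbb{R}}\Big\{z-\frac{\cosh z-1}{2v}\Big\}.
\end{equation}
Indeed, the maximum is attained at $\sinh z=2v$, where it equals $z-\tanh(z/2)$, and this is \eqref{eq:phi}. In particular $\varphi\ge0$.

\begin{lemma}\label{lem:phi}
For all $v\ge0$:
\begin{enumerate}
\item[(a)] $\varphi(v)\le v$;
\item[(b)] $\varphi(v)\le\frac65\log(1+v)$;
\item[(c)] $\varphi(v)-\frac12\log(1+2v)\le0.53\log(1+v)$;
\item[(d)] $v-\frac12\log(1+2v)\le v\log(1+v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=\tanh(z/2)\in[0,1)$, where $\sinh z=2v$. Then
\[
v=\frac{s}{1-s^2},\quad\varphi(v)=\log\frac{1+s}{1-s}-s,\quad\varphi'(v)=1-s^2 .
\]
This gives (a).

For (b), the function $\frac65\log(1+v)-\varphi(v)$ vanishes at $0$ and has derivative $(s^2-s+\frac15)/(1+v)$. Its only interior local minimum is at $s=(5+\sqrt5)/10$. There $\frac65\log(1+v)>1.108$ and $\varphi(v)<1.107$.

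For (c), let
\begin{align*}
\Delta&=\varphi(v)-\tfrac12\log(1+2v)-\tfrac12\log(1+v)\\
&=2\log(1+s)-s-\tfrac12\log\big[(1+2s-s^2)(1+s-s^2)\big].
\end{align*}
Its derivative has the sign of $(1-s)(-2s^3+4s^2+s-1)$. The cubic increases from $-1$ to $2$ on $[0,1]$, so $\Delta$ first decreases and then increases. We have $\Delta=0$ at $s=0$ and $\Delta<-0.003$ at $s=0.9$, so $\Delta\le0$ for $s\le0.9$. For $s\ge0.9$ we have $\log(1+v)>1.7$, while $\Delta$ is at most its limit $\frac32\log2-1<0.04$. In both cases $\Delta\le0.03\log(1+v)$.

In (d), both sides vanish at $0$. Their derivatives satisfy
\[
\frac{2v}{1+2v}\le\frac{2v}{1+v}\le\log(1+v)+\frac{v}{1+v}.\qedhere
\]
\end{proof}

\subsection{The Potential Function}

Fix $Y=I+D$ with $D\succeq0$, and define
\[
\Phi(M)=\log\det M+\tfrac12\tr(YM^{-1}).
\]
A measurement raises $\Phi$ by an amount that can be bounded without knowing $M$.

\begin{lemma}\label{lem:jump}
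For all $M\succ0$ and $V\succeq0$,
\[
\Phi(M+2V)-\Phi(M)\le\tr\varphi(Y^{-1}V).
\]
\end{lemma}

\begin{proof}
We may assume $V\ne0$. Write $V=C^\top C$ with $C$ of full row rank. Set
\[
S=2M^{-1},\quad G=I+CSC^\top,\quad B=CY^{-1}C^\top\succ0 .
\]
By the Sylvester and Woodbury identities, the increment of $\Phi$ equals
\[
\log\det G-\tfrac14\tr(YSC^\top G^{-1}CS).
\]
The matrix $Y^{-1/2}C^\top B^{-1}CY^{-1/2}$ is an orthogonal projection, so $Y\succeq C^\top B^{-1}C$. Hence the trace is at least
\[
\tr\big(B^{-1}(G-I)G^{-1}(G-I)\big)=2\tr\big(B^{-1}(\cosh Z-I)\big),
\]
where $Z=\log G$.

Use an orthonormal eigenbasis of $B$. Its eigenvalues $v_i$ are the nonzero eigenvalues of $Y^{-1}V$. The spectral theorem and Jensen's inequality give $(\cosh Z)_{ii}\ge\cosh Z_{ii}$. By \eqref{eq:var}, the increment is therefore at most
\[
\sum_i\Big(Z_{ii}-\frac{\cosh Z_{ii}-1}{2v_i}\Big)\le\sum_i\varphi(v_i).\qedhere
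\]
\end{proof}

\begin{lemma}\label{lem:main}
For every schedule and every $Y=I+D$ with $D\succeq0$,
\[
f\le\sum_k\tr\varphi\big(Y^{-1}U(\cS_k)\big)+(1+\kappa^2)\,T\,c(Y)+\tfrac12\tr D .
\]
The bound also holds with the $k$-th summand replaced by $\sum_{i\in\cS_k}\tr\varphi(Y^{-1}U_i)$.
\end{lemma}

\begin{proof}
We follow $\Phi(M(t))$ along the schedule. Between measurements, \eqref{eq:M} and \eqref{eq:Q} give
\begin{align*}
\dot\Phi={}&\tr(LQ)-\tr(LM)+\tfrac12\tr(LY)\\
&-\tfrac12\tr(LQYQ)+\tr(Y\Omega Q).
\end{align*}
Put $X=Q-Y^{-1}$, so that $QYQ=XYX+2Q-Y^{-1}$. Both $Q$ and $Y^{-1}D$ are symmetric, so $\tr(\Omega Q)=\tr(\Omega Y^{-1}D)=0$. Hence $\tr(Y\Omega Q)=\tr(D\Omega X)$, and
\[
\dot\Phi=-2\tr(LE)+c(Y)-\tfrac12\tr(LXYX)+\tr(D\Omega X).
\]

The matrix $\Theta=L^{-1/2}\Omega L^{-1/2}$ is skew-symmetric, so its norm equals its spectral radius. It is similar to $\Omega L^{-1}$, so $\|\Theta\|_2\le\kappa$. Using \eqref{eq:c},
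\begin{align*}
\tr(D\Omega X)&=\tr\big(Y^{-1/2}DL^{1/2}\Theta\cdot L^{1/2}XY^{1/2}\big)\\
&\le\tfrac12\|Y^{-1/2}DL^{1/2}\Theta\|_F^2+\tfrac12\|L^{1/2}XY^{1/2}\|_F^2\\
&\le\kappa^2c(Y)+\tfrac12\tr(LXYX).
\end{align*}
Therefore $2\tr(LE)\le(1+\kappa^2)c(Y)-\dot\Phi$.

Let $\Lambda$ be the sum of the jumps of $\Phi$. Integrating, and using \eqref{eq:bal} and $\Phi(M(0))=\frac12\tr Y$, we get
\begin{align*}
f\le{}&\Lambda+(1+\kappa^2)Tc(Y)+\tfrac12\tr Y\\
&+\log\det J(T)-\Phi(M(T)).
\end{align*}
Since $JQ=(I+Q)/2$ and $Y\succeq I$,
\[
\log\det J-\log\det M\le\tfrac12\tr(Q-I)\le\tfrac12\tr(YQ)-\tfrac n2 .
\]
So the last three terms in the bound on $f$ sum to at most $\frac12\tr D$. Lemma~\ref{lem:jump} bounds $\Lambda$. Applying it once per time step gives the first form of the statement. Applying it once per active sensor gives the second.
\end{proof}

\section{Proof of Theorem \ref{th:greedy}}

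Here $P_k$, $J_k$, $E_k$ and $g_k$ belong to the schedule of \Gr. Define
\[
a_k=\max_{|\cS|\le r}\tr\varphi(P_kU(\cS)).
\]
Fix $k$, and apply Lemma~\ref{lem:main} to an optimal schedule with $Y=J_k$ and $D=E_k$. The same sensor sets are feasible at every step, so each of the $K$ summands is at most $a_k$. By \eqref{eq:cb},
\[
f^\star\le Ka_k+\tfrac12\big((1+\kappa^2)T+\tau\big)\tr(LE_k).
\]
Averaging over $k$ and using \eqref{eq:samp} gives
\begin{equation}\label{eq:key}
f^\star\le\sum_ka_k+\beta f_G .
\end{equation}

\begin{proof}[Proof of Part 1]
By Lemma~\ref{lem:phi}(a), $a_k$ is at most the sum of the $r$ largest numbers $\tr(P_kU_i)$. Suppose that \Gr\ has so far chosen a set $\cS$ of $j-1<r$ sensors at $t_k$, and let $i\notin\cS$. Then
\[
J_k+U(\cS\cup\{i\})\preceq J_k+\delta I\preceq(1+\delta)J_k .
\]
By concavity of $\log\det$, adding $i$ gains at least
\[
\tr\big((J_k+U(\cS\cup\{i\}))^{-1}U_i\big)\ge\tr(P_kU_i)/(1+\delta).
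\]
One of the $j$ sensors with the largest $\tr(P_kU_i)$ is still available. So the $j$-th choice gains at least the $j$-th largest of these numbers, divided by $1+\delta$. Summing over $j$ gives $a_k\le(1+\delta)g_k$. Now apply \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Part 2]
Let $b_k=\max_{|\cS|\le r}\log\det(I+P_kU(\cS))$. Lemma~\ref{lem:phi}(b) gives $a_k\le\frac65b_k$. For $r=1$ we have $b_k=g_k$, and \eqref{eq:key} gives the claim.
\end{proof}

\begin{proof}[Proof of Part 3]
We use that $f$ is nondecreasing and submodular in the set of activated pairs $(k,i)$ \cite[Propositions 1 and 2]{tjp}. Fix $k$. Let $d_1\ge\dots\ge d_r$ be the successive gains of \Gr\ at $t_k$, let $G_j=d_1+\dots+d_j$, and let $s_k=rd_r$. Then
\[
b_k\le G_{j-1}+rd_j,\qquad G_j\le g_k-s_k+js_k/r .
\]
The first inequality holds for $1\le j\le r$, by monotonicity and submodularity. The second holds for $0\le j\le r$, because every gain is at least $d_r$. Average the first over $j\le p=\lceil r/2\rceil$, and then insert the second:
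\[
b_k\le\Big(1+\frac rp\Big)(g_k-s_k)+\Big(1+\frac{p-1}{2r}\Big)s_k\le3g_k-\frac74s_k .
\]
With $\sigma=\sum_ks_k$ and $a_k\le\frac65b_k$, \eqref{eq:key} becomes
\[
f^\star\le(3.6+\beta)f_G-2.1\,\sigma .
\]
On the other hand, adding an unused pair $(k,i)$ to the complete greedy schedule gains at most $s_k/r$. Adding all pairs of an optimal schedule therefore shows that $f^\star\le f_G+\sigma$. Eliminating $\sigma$ gives $3.1f^\star\le(5.7+\beta)f_G$.
\end{proof}

\section{Proof of Theorem \ref{th:mirror}}\label{app:mirror}

\begin{proof}
The indices of \Mi\ do not depend on the state coordinates. For $\Pi=I$, its matrix $M_k$ is the $M_k$ of Appendix~\ref{app:flow}. All filter quantities below belong to the schedule of \Mi. Let
\[
\sigma_k=\sum_{i\in\cS_k}\tr\varphi(Q_kU_i).
\]
Since $\varphi\ge0$, no feasible set has a larger sum of indices.

Fix $k$, and apply the second form of Lemma~\ref{lem:main} to an optimal schedule, with $Y=M_k$, $D=2E_k$ and $\kappa=0$. With \eqref{eq:cb}, this gives
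\[
f^\star\le K\sigma_k+Tc(M_k)+\tau\tr(LE_k).
\]
Average over $k$, and use \eqref{eq:samp} and \eqref{eq:samp2}:
\begin{gather*}
f^\star\le\Big(1+\frac\tau{2T}\Big)f_M+\sum_ke_k,\\
e_k=\sigma_k-\tfrac12\log\det\big(I+2Q_kU(\cS_k)\big).
\end{gather*}

Let $v_1,\dots,v_n$ be the eigenvalues of $Q_kU(\cS_k)$. Since $Q_k\preceq P_k\preceq I$, they satisfy $v_j\le\delta$ and $\sum_j\log(1+v_j)\le g_k$.

For every $r$, Lemma~\ref{lem:phi}(a) gives $\sigma_k\le\sum_jv_j$. Lemma~\ref{lem:phi}(d) then gives $e_k\le\delta g_k$, which proves Part~1.

For $r=1$ we have $\sigma_k=\sum_j\varphi(v_j)$. Lemma~\ref{lem:phi}(c) then gives $e_k\le0.53\,g_k$, which proves Part~2.
\end{proof}

\section{Proof of Theorem \ref{th:limit}}

\begin{proof}
We use two independent stationary subsystems, one slow and one fast, with one sensor each. The value of a schedule is then the sum of the two contributions. Let $\ell>0$ and $0<h<1$.

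\emph{The slow subsystem} is the cascade
\[
\dot x_1=-\ell x_1+w_1,\qquad\dot x_j=-\ell x_j+x_{j-1}\quad(2\le j\le N),
\]
where $w_1$ has unit intensity. It is stable and controllable from $w_1$, so its stationary covariance is positive definite. Sensor~1 measures $x_N$ with noise variance $1/h$. The spectral density of $x_N$ is $\rho(\omega)=(\omega^2+\ell^2)^{-N}$.

We recall Kolmogorov's formula \cite[Section 5.8]{bd}. For a stationary sequence with spectral density $\psi$, normalized so that unit white noise has $\psi=1$, the one-step prediction variance decreases to $\exp(\frac1{2\pi}\int_{-\pi}^{\pi}\log\psi)$ as the observed past grows.

Suppose that sensor~1 is used at every $q$-th step, and apply the formula to its readings multiplied by $\sqrt h$. The successive gains in \eqref{eq:chain} decrease to $qh\,I_{h,q}$, where
\[
I_{h,q}=\frac1{2\pi}\int_{-\pi/(qh)}^{\pi/(qh)}\log\Big(1+\frac1q\sum_{j\in\mathbb{Z}}\rho\Big(\omega+\frac{2\pi j}{qh}\Big)\Big)d\omega .
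\]
The same holds for $q=1$. We bound $I_{h,q}$ below by keeping only the term $j=0$, and above by the subadditivity of $\log(1+\cdot)$. The two bounds show that
\[
\lim_{h\downarrow0}I_{h,q}=I_q:=\frac1{2\pi}\int_{\mathbb{R}}\log\big(1+\rho(\omega)/q\big)\,d\omega .
\]
By monotone convergence and a rescaling of $\omega$,
\[
\lim_{\ell\downarrow0}I_q=\frac{q^{-1/(2N)}}{2\pi}\int_{\mathbb{R}}\log(1+\omega^{-2N})\,d\omega .
\]
The last integral is finite and positive. Hence $I_q/I_1\to q^{-1/(2N)}$ as $\ell\downarrow0$.

\emph{The fast subsystem} is scalar, with decay rate $h^{-2}$ and stationary variance $1$. Sensor~2 measures it with noise variance $1/u$, where
\[
\log(1+u)=(1-h)g,\qquad g=hI_{h,1}.
\]
Its predicted variance always lies in $[1-e^{-2/h},1]$. By concavity of the logarithm, each use of sensor~2 gains between $(1-e^{-2/h})(1-h)g$ and $(1-h)g$.

As long as sensor~1 has been used at every step, its next gain is at least $g$. By induction, \Gr\ uses only sensor~1, and $f_G/K\to g$.

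Compare this with the schedule that uses sensor~1 at every $q$-th step and sensor~2 otherwise. We obtain
\[
\liminf_{K\to\infty}\frac{f^\star}{f_G}\ge\frac{I_{h,q}}{I_{h,1}}+\Big(1-\frac1q\Big)(1-e^{-2/h})(1-h).
\]
For fixed $\ell$, the ratio $\delta=\max\{h\operatorname{Var}(x_N),u\}$ tends to $0$ with $h$. Choosing first $\ell$ and then $h$ small proves the bound. For $N=1$, both $A$ and $W$ are diagonal, so the system is reversible.
\end{proof}

\section{Proof of Theorem \ref{th:hard}}

\begin{proof}
In maximum coverage we are given finite sets $B_1,\dots,B_m$ and an integer $q\le m$, and we seek $q$ of the sets with the largest union. Let $c^\star$ be the size of that union. For every fixed $\epsilon'>0$, it is NP-hard to attain the factor $1-1/e+\epsilon'$ for this problem \cite{feige}.

For each element $a$ of the ground set, let $\xi_a[k]$ be an independent unit white noise. Include in the state the shift register $(\xi_a[k],\dots,\xi_a[k-q+1])$, started in stationarity. Then $A^q=0$. Sensor $i$ reads the whole register of every $a\in B_i$, with independent noises of variance $1/s$. Take $s=q^p$ and $K=2pq$. For fixed $p$, the instance has polynomial size.

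For $2-q\le j\le K$, call $\{j,\dots,j+q-1\}\cap[K]$ the $j$-th window. Let $\nu_{a,j}\le q$ count the steps in this window at which the scheduled set contains $a$. The variable $\xi_a[j]$ is read exactly $\nu_{a,j}$ times, and these variables are independent. The batch state repeats each of them several times, so we take determinants on the support of its covariance. Equivalently, we define $f$ by \eqref{eq:chain}. Then
\[
f=\sum_j\sum_a\log(1+s\,\nu_{a,j}).
\]

Repeating an optimal cover periodically shows that
\[
f^\star\ge(K-q)\,c^\star\log(1+s).
\]
Conversely, given a schedule, let $\hat c$ be the largest number of elements covered within one of its windows. Then
\[
f\le(K+q)\,\hat c\,\log(1+sq)\le(K+q)\,\hat c\,(1+1/p)\log(1+s).
\]
A schedule with $f\ge\gamma f^\star$ thus yields, in polynomial time, at most $q$ sets that cover
\[
\hat c\ge\gamma\cdot\frac{2p-1}{2p+1}\cdot\frac p{p+1}\,c^\star
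\]
elements. For $\gamma=1-1/e+\epsilon$ and large $p$, this is at least $(1-1/e+\epsilon/2)c^\star$.
\end{proof}

\end{document}
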